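# On the Effect of Sample Reuse in Maximum Likelihood Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank regression from $M$ noisy comparisons between uniformly random pairs of $N$ samples with Gaussian features in $\mathbb R^d$, when $M$, $N$ and $d$ grow proportionally. Pairs that share a sample are dependent, and we ask whether this dependence is always a handicap. For every ratio $M/N$ and every signal strength, we determine the sharp threshold for the existence of the Bradley–Terry maximum likelihood estimator, and its exact limiting error where it exists. We then show that dependence can help. Under a weak nonzero signal, the estimator exists with strictly fewer comparisons than independent pairs require if $M/N<1$, and needs strictly more if $M/N>1$.

## 1. Introduction

In rank regression, an expert labels pairs drawn from a pool of samples, and a learner fits a linear score that explains the labels. Samples are often scarcer than comparisons, so each is used several times. Kadıoğlu et al. [1] identify the resulting dependence as the main obstacle to analysis. For Gaussian features and uniformly random pairs, they give a guarantee for a moment estimator with $M=\Omega(dN\log^3N/\epsilon^2)$ comparisons.

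A bound of this kind does not say what the dependence does. We therefore ask: *compared with using two fresh samples in every comparison, exactly how many comparisons does a pool of $N$ samples require, and can it require fewer?*

We answer this for the maximum likelihood estimator (MLE), whose first requirement is enough comparisons for it to exist. Existence is governed by the order constraints that the labels place on the scores. These propagate along arbitrarily long chains of comparisons, so the problem does not split into independent pieces.

Our contributions are the following. We locate the sharp existence threshold in the model of [1], for all values of $M/N$ and of the signal strength. Where the MLE exists, we find the limits of its scale and of its angle to the true parameter. Finally, we compare the threshold with that of independent pairs under a weak signal. Reuse lowers the number of comparisons needed when the average sample appears fewer than two times, and raises it when it appears more than two times.

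## 2. Related Work

For *independent observations*, Cover [2] shows that random labels stop being linearly separable at $M=2d$. Candès and Sur [3] extend this threshold to logistic labels, and Sur and Candès [4] find the limiting error of the MLE. Salehi et al. [5] treat its regularized version by Gaussian comparison. Mallory et al. [6] analyze penalized logistic regression under block dependence, $m$-dependence and certain mixing conditions.

In *rank aggregation* without features, the MLE exists exactly when the directed comparison graph is strongly connected [7], and minimax rates depend on the graph Laplacian [8]. Liu et al. [9] prove consistency with sparse high-dimensional covariate effects on connected comparison graphs. In our regime the average degree is bounded, the graph is disconnected, and the error does not vanish.

The closest work is by Zhang [10], who studies separability of Bradley–Terry regression on comparison graphs. Zhang proves a transition of Candès–Sur type, with signal, for graphs made of vertex-disjoint copies of a fixed motif. We treat uniformly random pairs, whose graph has a giant component once $M/N>1/2$. We also obtain the error of the estimator and the sign of the effect of reuse. The case without signal is closely tied to classical counts for hyperplane arrangements [2, 11] and is also considered in [10]. We use it as a baseline and claim no priority for it.

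Several of our tools are borrowed. The reduction to conic geometry is from [3], and our use of Gaussian comparison follows [5]. Optimizing on a limiting tree is the objective method [12, 13, 14]. One step of Lemma 4 is inspired by cluster indistinguishability [15]. Lemma 9 is the pairing argument behind unique sink orientations [16], and is related to McDiarmid's comparison of random orientations with percolation [17].

## 3. Problem Formulation

**Notation.** We write $u_\pm=\max(\pm u,0)$ and use $\|\cdot\|_2$ for the Euclidean norm. On $\mathbb R^N$, let $\langle x,y\rangle_N=x^\top y/N$, with norm $\|\cdot\|_N$. In a directed graph, $u\to^n v$ means that a directed path with $n$ arcs leads from $u$ to $v$. The set $\mathrm{Up}(v)$ consists of the vertices reachable from $v$, and $\mathrm{Down}(v)$ of those from which $v$ is reachable. Both include $v$. "With high probability" (w.h.p.) means with probability tending to one.

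**Generative Model.** As in [1], the features $X_1,\dots,X_N$ are i.i.d. $\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite. Independently, the pairs $(I_m,J_m)$, $m\le M$, are i.i.d. uniform on $[N]^2$. Given these, the labels $Y_m\in\{\pm1\}$ are independent, with
$$\Pr(Y_m=1)=f\big(\beta^\top(X_{I_m}-X_{J_m})\big).$$
The link $f:\mathbb R\to(0,1)$ is non-decreasing and continuously differentiable, and $f(-u)=1-f(u)$. This covers the Bradley–Terry and Thurstone models. We fix $f$ and let $N\to\infty$ with
$$M/N\to c\in(0,\infty),\qquad d/N\to\kappa\in(0,\infty),\qquad \beta^\top\Sigma\beta=\gamma^2,$$
where $\gamma\ge0$ is fixed. The average sample appears in $2c$ comparisons.

**Parameter Estimation.** The learner need not know $f$, and minimizes the Bradley–Terry loss
$$\sum_{m}\ell\big(Y_m b^\top(X_{I_m}-X_{J_m})\big),\qquad \ell(u)=\log(1+e^{-u}).$$
The data are *separable* if some $b\ne0$ has $Y_mb^\top(X_{I_m}-X_{J_m})\ge0$ for all $m$. In that case the loss never increases along $b$. Otherwise it is coercive and strictly convex. It then has a unique minimizer $\hat\beta$, and we say that *the MLE exists*.

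**Independent Pairs.** If every comparison uses two fresh samples, the critical value of $d/M$ is
$$h_{\rm ind}(\gamma)=\min_t\mathbb E(tY\xi+Z)_-^2 .\tag{1}$$
Here $\xi$ and $Z$ are standard normal, $\Pr(Y=1\mid\xi)=f(\sqrt2\gamma\xi)$, and $Z$ is independent of $(\xi,Y)$. This is proved in [3] for logistic $f$. For general $f$, the argument closing Section 6 applies, with the ordinary law of large numbers in place of Lemma 6. The benchmark for $\kappa$ is thus $c\,h_{\rm ind}(\gamma)$.

**Comparison Graph.** After an affine change of features, we may assume that $\mu=0$, $\Sigma=I$ and $\beta=\gamma e_1$. Write the feature matrix as $(S,W)$, with $S\in\mathbb R^N$ and $W\in\mathbb R^{N\times(d-1)}$. The parameter $b=(t,v)$ then gives the scores $tS+Wv$.

Let $G_N$ have one arc per comparison, directed from loser to winner. Mark vertex $i$ with $(S_i,Z_i)$, where $Z\sim\mathcal N(0,I_N)$ is an independent auxiliary vector. Note that $W$ is independent of $G_N$. Define
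$$K_N=\{x\in\mathbb R^N: x_i\le x_j\text{ for all arcs } i\to j\},\qquad \mathcal L_N(x)=\frac1N\sum_{i\to j}\ell(x_j-x_i).$$

**Limit Tree.** Let $T$ be a Galton–Watson tree with root $o$ and Poisson$(2c)$ offspring. Give its vertices i.i.d. marks $(S_v,Z_v)\sim\mathcal N(0,I_2)$. Given the marks, orient each edge $\{u,v\}$ independently, as $u\to v$ with probability $f(\gamma(S_v-S_u))$.

A *rule* $x$ is a measurable, isomorphism-invariant real function of a rooted marked directed graph. We write $x_v$ for its value when the root is placed at $v$. For example, $S$ and $Z$ are rules. A rule is *local* if it depends only on a ball of fixed radius around the root, and *simple* if it is also bounded.

Let $\mathcal H$ be the Hilbert space of rules with $\|x\|^2=\mathbb E x_o^2<\infty$ on $T$. Simple rules are dense in $\mathcal H$ by martingale convergence. The counterparts of $K_N$ and $\mathcal L_N$ are
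$$\mathcal K=\{x\in\mathcal H:\text{a.s. } x_u\le x_v\text{ for all arcs } u\to v\},\qquad \mathcal L(x)=\mathbb E\sum_{v:\,o\to v}\ell(x_v-x_o).$$
Since $0<f<1$, neither $S$ nor $-S$ lies in $\mathcal K$.

## 4. Technical Preliminary

We collect the known results that we use. The first lists standard properties of $T$.

**Lemma 1 (Local Limit; see [12, 13]).**

(a) *For every invariant function $F$ that is non-negative or absolutely summable in expectation, $\mathbb E\sum_vF(T,o,v)=\mathbb E\sum_vF(T,v,o)$. In particular, a property that holds a.s. at the root holds a.s. at every vertex.*

(b) *Let $(T',o')$ be an independent copy of $(T,o)$, and let $T\oplus T'$ be their union with the added arc $o\to o'$. With $R(s,s')=2cf(\gamma(s'-s))$,*
$$\mathbb E\sum_{o\to v}F(T,o,v)=\mathbb E\big[R(S_o,S_{o'})F(T\oplus T',o,o')\big].$$

(c) *Let $x$ be a local rule, bounded by a polynomial in the degree of the root and the sum of the absolute marks of the root and its neighbors. Evaluated on $G_N$, it satisfies $N^{-1}\sum_ix_i\to\mathbb Ex_o$ in probability.*

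Part (a) is the mass transport principle and (b) is Mecke's formula. Part (c) holds because the balls around two distinct vertices converge in total variation to independent copies of the ball in $T$, and the polynomial bound gives uniform integrability.

The next lemma tells us when a random subspace meets a cone.

**Lemma 2 (Theorem I of [18]).** *Let $Q\subseteq\mathbb R^N$ be a closed convex cone, and set $\delta=\mathbb E\min_{x\in Q}\|Z-x\|_2^2$. Let $\eta\in(0,1)$. The probability that a uniformly random $n$-dimensional subspace meets $Q\setminus\{0\}$ is at most $\eta$ if $n\le\delta-\sqrt{8N\log(4/\eta)}$, and at least $1-\eta$ if $n\ge\delta+\sqrt{8N\log(4/\eta)}$.*

To analyze the MLE, we replace the matrix $W$ by two vectors.

**Lemma 3 (Convex Gaussian Min-Max Theorem [19]).** *Let $W,Z,Z'$ have i.i.d. standard normal entries, let $\mathcal V,\mathcal U$ be compact, and let $\psi$ be continuous. Set*
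$$\Phi=\min_{v\in\mathcal V}\max_{u\in\mathcal U}\ u^\top Wv+\psi(v,u),$$
$$\Phi'=\min_{v\in\mathcal V}\max_{u\in\mathcal U}\ \|v\|_2\,u^\top Z+\|u\|_2\,v^\top Z'+\psi(v,u).$$
*Then $\Pr(\Phi<s)\le2\Pr(\Phi'\le s)$ for all $s$. If both sets are convex and $\psi$ is convex-concave, then also $\Pr(\Phi>s)\le2\Pr(\Phi'\ge s)$.*

We need two further facts. By *Jentzsch's theorem* [20], an integral operator on $L^2$ of a probability space with a bounded, strictly positive kernel has a positive eigenvalue with a positive eigenfunction. By the *convexity lemma* [21], convex functions on $\mathbb R$ that converge pointwise in probability do so locally uniformly. If the limit is coercive, their infima therefore converge as well.

## 5. Main Results

Define
$$\Psi(t)=\min_{x\in\mathcal K}\|tS+Z-x\|^2,\qquad h(c,\gamma)=\min_{t\in\mathbb R}\Psi(t).\tag{2}$$
Thus $h$ is the residual of an isotonic regression on the limit tree. Our first theorem shows that it is the threshold.

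**Theorem 1.** *Let $c>0$ and $\gamma\ge0$. If $\kappa<h(c,\gamma)$, the MLE exists w.h.p. If $\kappa>h(c,\gamma)$, the data are separable w.h.p.*

Below the threshold, the MLE is described by a convex program on the same tree. For $t\in\mathbb R$ and $\sigma\ge0$, let
$$V(t,\sigma)=\min_{\|y\|\le\sigma\sqrt\kappa}\mathcal L(tS+\sigma Z+y).\tag{3}$$

**Theorem 2.** *Let $\gamma>0$ and $\kappa<h(c,\gamma)$. Then $V$ has a unique minimizer $(t_*,\sigma_*)$, and $\sigma_*>0$. In probability,*
$$\frac{\hat\beta^\top\Sigma\beta}{\gamma}\to t_*,\qquad\Big\|\Sigma^{1/2}\Big(\hat\beta-\frac{t_*}{\gamma}\beta\Big)\Big\|_2\to\sigma_* .$$

The factor $t_*/\gamma$ plays the role of the scaling constant $c_1$ in [1]. The angle between $\Sigma^{1/2}\hat\beta$ and $\Sigma^{1/2}\beta$ tends to $\operatorname{arccot}(t_*/\sigma_*)$. Divided by $\pi$, this is the limiting probability that $\hat\beta$ and $\beta$ order a new pair differently.

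Our last theorem compares $h$ with the benchmark. Let $a$ be the reciprocal of the size of a Galton–Watson tree with Poisson$(c)$ offspring, with $1/\infty=0$. Let $a'$ be an independent copy of $a$.

**Theorem 3.** (a) *Let $q$ be the smallest root in $[0,1]$ of $q=e^{-c(1-q)}$. Then*
$$h(c,0)=1-q+cq^2/2 .$$
*This equals $c\,h_{\rm ind}(0)=c/2$ for $c\le1$, and is strictly smaller for $c>1$.*

(b) *If $c<1$, then as $\gamma\to0$,*
$$h(c,\gamma)-c\,h_{\rm ind}(\gamma)=\frac{4f'(0)^2}{\pi}\,c\,\Gamma(c)\,\gamma^2+o(\gamma^2),$$
*where*
$$\Gamma(c)=2-\big(\mathbb E\sqrt{a+a'}\big)^2-\frac{\pi c}{3}\ \ge\ \frac{19-6\pi}{18}\,c\ >\ 0 .$$

(c) *Suppose that $f'(0)>0$, and fix $c\neq1$. For all sufficiently small $\gamma>0$,*
$$h(c,\gamma)>c\,h_{\rm ind}(\gamma)\ \text{ if } c<1,\qquad h(c,\gamma)<c\,h_{\rm ind}(\gamma)\ \text{ if } c>1 .$$

Hence, for $c<1$ and a weak signal, there is an interval of ratios $d/M$ on which the MLE exists w.h.p. if samples are reused, and fails to exist w.h.p. if they are not. The interval is narrow, but it rules out any general principle that dependent pairs need at least as many comparisons as independent ones. The change of sign occurs at $M=N$, and not at $M=N/2$, where the giant component appears.

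## 6. Proof of Theorem 1

We show that isotonic regression on $G_N$ converges to isotonic regression on $T$, and then apply Lemma 2. Local convergence alone does not control the constraints. For instance, one arc from the root of a large in-tree to the root of a large out-tree forces every score in the first below every score in the second, without changing the local limit. The key step is to show that rules in $\mathcal K$ already obey all such long-range constraints.

**Lemma 4.** *For every bounded $x\in\mathcal K$ there is a constant $\bar x$ such that, almost surely, $x_o\le\bar x$ if $\mathrm{Up}(o)$ is infinite, and $x_o\ge\bar x$ if $\mathrm{Down}(o)$ is infinite.*

The proof, in Appendix A, builds an invariant circulation on $T$ along which $x$ cannot increase. The lemma lets us approximate $x$ locally without violating any constraint.

**Lemma 5.** *The simple rules that satisfy $x_u\le x_v$ on every arc $u\to v$ of every directed graph are dense in $\mathcal K$.*

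The proof is in Appendix B. Now let $\Psi_N(t)=\min_{x\in K_N}\|tS+Z-x\|_N^2$.

**Lemma 6.** *For every $t$, $\Psi_N(t)\to\Psi(t)$ in probability and in $L^1$.*

The proof is in Appendix C. Lemma 5 gives the upper bound, and local dual certificates give the lower bound.

We finish as in [3]. The functions $\Psi_N$ are convex. The limit $\Psi$ is coercive, because $\sqrt{\Psi(t)}\ge\operatorname{dist}(tS,\mathcal K)-1$ and $\pm S$ lie outside the closed cone $\mathcal K$. Hence $\inf_t\Psi_N(t)\to h$ in probability. The convergence also holds in $L^1$, since $\inf_t\Psi_N(t)\le\|Z\|_N^2$.

Let $Q_N=K_N+\mathbb RS$, which is a polyhedral cone. Then
$$\frac1N\,\mathbb E_Z\min_{x\in Q_N}\|Z-x\|_2^2=\mathbb E_Z\inf_t\Psi_N(t)\to h\quad\text{in probability}.$$
By Lemma 1(c), $\pm S\notin K_N$ w.h.p. On this event, the data are separable exactly when $Wv\in Q_N$ for some $v\ne0$.

If $d-1\le N$, then $W$ is a.s. injective and its range is a uniformly random subspace independent of $Q_N$. Lemma 2 gives both claims. If $d-1>N$, the data are separable. This case does not arise for large $N$ when $\kappa<h$, because $h\le1$. ∎

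## 7. Proof of Theorem 2

We first analyze the limiting program, then show that its finite version converges, and finally pass to the MLE through Lemma 3.

The gradient of $\mathcal L$ is
$$\nabla\mathcal L(x)_v=\sum_{u\to v}\ell'(x_v-x_u)-\sum_{v\to w}\ell'(x_w-x_v),\tag{4}$$
which is bounded in absolute value by $\deg v$. So $\mathcal L$ is convex and Lipschitz, and $\nabla\mathcal L$ is continuous on $\mathcal H$ by dominated convergence. Minima over closed balls are attained by weak compactness. Eq. (4) also gives the gradient of $\mathcal L_N$ for $\langle\cdot,\cdot\rangle_N$, so $\mathcal L_N$ has Lipschitz constant at most $\|\deg\|_N=O_P(1)$.

**Lemma 7.** *If $\kappa<h(c,\gamma)$, then $V$ is coercive and has a unique minimizer $(t_*,\sigma_*)$, and $\sigma_*>0$.*

The proof is in Appendix D. Next, let
$$F(t,\sigma,r)=\min_{\|y\|\le r}\mathcal L(tS+\sigma Z+y),\qquad F_N(t,\sigma,r)=\min_{\|y\|_N\le r}\mathcal L_N(tS+\sigma Z+y).$$

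**Lemma 8.** *$F_N\to F$ in probability, uniformly on compact subsets of $\mathbb R\times[0,\infty)^2$.*

The proof is in Appendix E.

Condition on $S$ and the arcs, and write $\mathcal L_N(x)=\max_{u\in\mathcal U}\{u^\top x-\mathcal L_N^*(u)\}$. The domain $\mathcal U$ of the conjugate is a linear image of $[0,1]^M$, and the closed convex function $\mathcal L_N^*$ is continuous on this polytope. Fix $t$ and a compact interval $J\subset[0,\infty)$. Lemma 3 compares $\min_{\|v\|_2\in J}\mathcal L_N(tS+Wv)$ with
$$\Phi'=\min_{\|v\|_2\in J}\max_{u\in\mathcal U}\ u^\top(tS+\|v\|_2Z)+\|u\|_2\,v^\top Z'-\mathcal L_N^*(u).$$
Given $\|v\|_2=\sigma$, the choice $v=-\sigma Z'/\|Z'\|_2$ is best for every $u$. The middle term then equals the minimum of $u^\top y$ over $\|y\|_2\le\sigma\|Z'\|_2$. The minimax theorem and Lemma 8 give
$$\Phi'=\min_{\sigma\in J}F_N\big(t,\sigma,\sigma\|Z'\|_2/\sqrt N\big)\to\min_{\sigma\in J}V(t,\sigma).$$
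Take first $J=\{\sigma\}$, and then $t=t_*$ and $J=[0,\sigma_*]$. We obtain
$$\min_{\|v\|_2=\sigma}\mathcal L_N(tS+Wv)\ge V(t,\sigma)-o_P(1),\tag{5}$$
$$\min_{\|v\|_2\le\sigma_*}\mathcal L_N(t_*S+Wv)\le V(t_*,\sigma_*)+o_P(1).\tag{6}$$

The operator norm of $W$ is $O_P(\sqrt N)$, so the left side of (5) is $O_P(1)$-Lipschitz in $(t,\sigma)$. Thus (5) holds uniformly on compact sets. Fix $B>|t_*|+\sigma_*$. By (5), (6) and Lemma 7, any minimizer of the loss over $\{|t|\le B,\ \|v\|_2\le B\}$ satisfies $(t,\|v\|_2)\to(t_*,\sigma_*)$ in probability. It is w.h.p. an interior point, so by convexity it is $\hat\beta$. Undoing the change of features proves the theorem. ∎

## 8. Proof of Theorem 3

We relate fair labels to percolation, and then expand around fair labels.

**Lemma 9.** *Fix $z,b_1,\dots,b_n\in\mathbb R^N$ and a closed convex cone $Q$. Let $Y$ be uniform on $\{\pm1\}^n$, and let $A$ be a uniform subset of $[n]$. The projections of $z$ onto*
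$$\{x\in Q:Y_mb_m^\top x\ge0\text{ for all }m\}\quad\text{and}\quad\{x\in Q:b_m^\top x=0\text{ for all }m\in A\}$$
*have the same law.*

*Proof.* By conditioning on the other constraints, we may replace them one at a time, so assume $n=1$. Let $p$ be the projection onto $Q$, and suppose without loss of generality that $b_1^\top p\ge0$. Then $p$ is also the projection for $Y_1=1$. Let $p'$ be the projection for $Y_1=-1$. If $b_1^\top p'<0$, then $p'$ minimizes the distance over $Q$ locally, hence globally. This gives $p'=p$, a contradiction. So $p'$ is the projection onto $Q\cap b_1^\perp$. ∎

Thus isotonic regression with fair labels has the same law as the following procedure: keep each comparison with probability $1/2$, and average $z$ over each resulting cluster. The reciprocal size of the cluster of a given vertex converges in law to $a$.

**Lemma 10.** *For all $c>0$, $\mathbb Ea=q-cq^2/2$. For $c<1$, $\operatorname{Var}\sqrt{a+a'}\ge c/18$.*

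The proof is in Appendix F. Put $\alpha=2f'(0)$ and $\chi=\mathbb E\sqrt{a+a'}$.

**Lemma 11.** *Fix $c<1$ and $\tau\in\mathbb R$. As $\gamma\to0$,*
$$\Psi(\tau\gamma)=\frac c2+c\gamma^2\Big(\frac{\tau^2}2-\sqrt{\tfrac2\pi}\,\alpha\chi\tau-\frac{c\alpha^2}3\Big)+o(\gamma^2),$$
$$\mathbb E(\tau\gamma Y\xi+Z)_-^2=\frac12+\gamma^2\Big(\frac{\tau^2}2-\frac{2\alpha\tau}{\sqrt\pi}\Big)+o(\gamma^2).$$

The proof is in Appendix G. The factor $1/3$ arises because the three angles of a certain random triangle have the same mean.

For part (a), let $\gamma=0$. Then $tS+Z$ is independent of the arcs, and Lemma 9 gives
$$\mathbb E\Psi_N(t)=(1+t^2)\Big(1-\frac{\mathbb E[\text{number of clusters}]}N\Big)\to(1+t^2)(1-\mathbb Ea).\tag{7}$$
Lemmas 6 and 10 yield the formula for $h(c,0)$. If $c\le1$, then $q=1$. If $c>1$, then $q<1$ and $c=\frac{-\log q}{1-q}>\frac2{1+q}$. Therefore
$$\frac c2-h(c,0)=(1-q)\Big(\frac{c(1+q)}2-1\Big)>0 .$$

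For part (b), subtract the constant terms in Lemma 11 and divide by $\gamma^2$. The resulting functions of $\tau$ are convex with coercive limits, so their minima converge. This gives
$$h(c,\gamma)=\frac c2-\frac{c\alpha^2\gamma^2}\pi\Big(\chi^2+\frac{\pi c}3\Big)+o(\gamma^2),\qquad h_{\rm ind}(\gamma)=\frac12-\frac{2\alpha^2\gamma^2}\pi+o(\gamma^2),$$
and the expansion follows. Since $\mathbb E(a+a')=2-c$, Lemma 10 gives
$$\Gamma(c)=c+\operatorname{Var}\sqrt{a+a'}-\frac{\pi c}3\ge\frac{19-6\pi}{18}\,c .$$

For part (c), the case $c<1$ follows from (b). Let $c>1$. By (7), part (a) and Lemma 5, some simple rule $x$ that is monotone along the arcs of every graph has $\mathbb E(Z_o-x_o)^2<c/2$ at $\gamma=0$. This expectation bounds $h(c,\gamma)$ from above for every $\gamma$. It is continuous in $\gamma$, because the law of a ball of $T$ is continuous in total variation and the integrand has bounded second moment. Since $c\,h_{\rm ind}(\gamma)\to c/2$, the claim follows. ∎

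## 9. Conclusion

With uniformly random pairs, both the existence and the error of the MLE are determined by convex programs on a Poisson tree. They show that reusing samples can lower the number of comparisons at which the MLE exists. This gain concerns existence, and we do not claim that reuse improves the angle in Theorem 2. For general $\gamma$, our threshold is variational and we have no closed form. It remains open whether the gain for $c<1$ persists at every signal strength, and what happens at $c=1$.

## Appendix A. Proof of Lemma 4

**Two martingales.** Let $\nu=\mathcal N(0,1)$. The set $\mathrm{Up}(o)$ is a branching process with types $S_v$. A vertex of type $s$ has Poisson offspring with intensity $R(s,s')\nu(ds')$. Let $R$ also denote the corresponding operator on $L^2(\nu)$.

Jentzsch's theorem gives $R\phi=\rho\phi$ with $\rho>0$ and $\phi>0$. By this equation, we may take $\phi$ bounded, continuous and everywhere positive. Negating $S$ and reversing all arcs preserves the law of $T$, and $\phi(-s)$ is an eigenfunction of the adjoint with the same eigenvalue.

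The survival probability $p(s)=\Pr(|\mathrm{Up}(o)|=\infty\mid S_o=s)$ satisfies $p=1-e^{-Rp}$. If $p=0$ a.e., then $\mathrm{Up}(o)$ and $\mathrm{Down}(o)$ are a.s. finite and there is nothing to prove. Otherwise $p<Rp$ everywhere. Integrating against $\phi(-s)$ gives $\rho>1$.

Given $S_o$, the sequence $\rho^{-n}\sum_{o\to^nw}\phi(S_w)$ is a martingale with mean $\phi(S_o)$. Its increment from $n$ to $n+1$ has variance
$$\rho^{-2n-2}\,(R^{n+1}\phi^2)(S_o)\le\|\phi\|_\infty^2\,\rho^{-n-1}.$$
It therefore converges a.s. and in $L^2$, with second moments bounded uniformly in $S_o$. The limit defines a rule $U\ge0$. Define $D$ in the same way from $\mathrm{Down}(o)$ and $\phi(-s)$. Given $S_o$, the variables $U_o$ and $D_o$ are independent, so $U_oD_o\in L^2$. At every vertex,
$$\rho U_v=\sum_{v\to w}U_w,\qquad\rho D_v=\sum_{u\to v}D_u .\tag{8}$$
Call $v$ *central* if $U_vD_v>0$.

**The rule is constant along the circulation.** By (8), the arc weights $D_uU_v$ form a circulation. Lemma 1(a) gives
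$$\mathbb E\sum_{o\to v}D_oU_vx_v=\rho\,\mathbb E[D_oU_ox_o]=\mathbb E\sum_{o\to v}D_oU_vx_o .$$
Since $x\in\mathcal K$, it follows that a.s. $x_u=x_v$ on every arc $u\to v$ with $D_uU_v>0$. If $u\to^nw$ and $D_uU_w>0$, then by (8) every arc of the path is of this kind. So $x$ is constant along the path.

**The constant is deterministic.** Let $\tilde x$ be a simple rule of radius less than $n$. When $U_v>0$, form the weighted average
$$A_v=\frac1{\rho^nU_v}\sum_{v\to^nw}U_w\tilde x_w .$$
By the previous step, Lemma 1(a) and (8),
$$\mathbb E\sum_{o\to v}D_oU_v|x_v-A_v|\le\rho^{-n}\,\mathbb E\sum_{o\to^{n+1}w}D_oU_w|x_w-\tilde x_w|=\rho\,\mathbb E\big[D_oU_o|x_o-\tilde x_o|\big].$$
The right side tends to zero as $\tilde x\to x$ in $\mathcal H$.

Rewrite the left side using Lemma 1(b). In $T\oplus T'$, the value $D_o$ depends only on $T$, while $U_{o'}$ and $A_{o'}$ depend only on $T'$. Condition on the product event $\{D_o>0\}\cap\{U_{o'}>0\}$, under which $T$ and $T'$ remain independent. Since $R>0$, the value $x_{o'}$ is an a.s. limit of a sequence of averages $A_{o'}$, so it is a function of $T'$. Symmetrically, $x_o$ is a function of $T$.

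The two values are equal and independent, so they equal a constant $\bar x$. By (8), every central vertex $u$ has an arc $u\to v$ with $D_uU_v>0$. Hence a.s. $x=\bar x$ at all central vertices.

**Infinite sets contain central vertices.** Choose $s_0>0$ with $2c\,\nu(|s|>s_0)<1$. By a first moment bound, $T$ a.s. has no infinite path on which all $|S_v|>s_0$. So if $\mathrm{Up}(o)$ is infinite, infinitely many of its generations contain a vertex with $|S_v|\le s_0$.

Condition on the first $n$ generations of $\mathrm{Up}(o)$, and take such a vertex in generation $n$. Apply the second moment method to the two martingales in its own subtree. Since $\phi$ is bounded below on $[-s_0,s_0]$, the vertex is central with probability at least a fixed positive constant. By Lévy's zero–one law, an infinite $\mathrm{Up}(o)$ a.s. contains a central vertex, and then $x_o\le\bar x$. The claim for $\mathrm{Down}(o)$ is symmetric. ∎

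## Appendix B. Proof of Lemma 5

Truncation preserves $\mathcal K$, so let $x\in\mathcal K$ be bounded. Write $x=\bar x+(x-\bar x)_+-(x-\bar x)_-$. The rule $y=(x-\bar x)_+$ lies in $\mathcal K$ and takes values in some interval $[0,B]$. By Lemma 4, it vanishes when $\mathrm{Up}(o)$ is infinite.

Choose simple rules $y^n$ with values in $[0,B]$ that converge a.s. to $y$ at the root, and hence at every vertex. On any directed graph, set
$$\hat y^n_v=\begin{cases}\min_{w\in\mathrm{Up}(v)}y_w^n&\text{if }|\mathrm{Up}(v)|\le n,\\0&\text{otherwise.}\end{cases}$$
This rule is simple. If $u\to v$, then $\mathrm{Up}(v)\subseteq\mathrm{Up}(u)$, so $\hat y^n_u\le\hat y_v^n$.

On $T$, if $\mathrm{Up}(o)$ is finite, then $\hat y_o^n\to\min_{w\in\mathrm{Up}(o)}y_w=y_o$. If it is infinite, then $\hat y^n_o=0=y_o$. So $\hat y^n\to y$ in $\mathcal H$. The term $(x-\bar x)_-$ is treated in the same way, with $\mathrm{Down}$ in place of $\mathrm{Up}$. ∎

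## Appendix C. Proof of Lemma 6

Let $z=tS+Z$. Each rule $x$ from Lemma 5 defines a point of $K_N$, and $\|z-x\|_N^2\to\|z-x\|^2$ by Lemma 1(c). Hence $\Psi_N(t)\le\Psi(t)+o_P(1)$.

For the lower bound, consider non-negative bounded local functions $\lambda$ of an arc that vanish whenever an endpoint has degree above some bound. Each defines a simple rule
$$(\operatorname{div}\lambda)_v=\sum_{v\to w}\lambda_{vw}-\sum_{u\to v}\lambda_{uv}.$$
For $x\in\mathcal H$, Lemma 1(a) gives
$$\langle x,\operatorname{div}\lambda\rangle=\mathbb E\sum_{o\to v}\lambda_{ov}(x_o-x_v).$$
This is non-positive if $x\in\mathcal K$. If $x\notin\mathcal K$, it is positive for a sufficiently good approximation $\lambda$ of the indicator of $\{x_o>x_v\}$.

Thus $\mathcal K$ is the polar of the convex cone of these divergences. In particular, $\mathcal K$ is closed. By the bipolar theorem, the divergences are dense in the polar of $\mathcal K$. Moreau's decomposition then gives
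$$\Psi(t)=\sup_\lambda\big\{2\langle z,\operatorname{div}\lambda\rangle-\|\operatorname{div}\lambda\|^2\big\}.$$

On $G_N$, the vector $y=\operatorname{div}\lambda$ satisfies $\langle x,y\rangle_N\le0$ for all $x\in K_N$. For such $x$,
$$\|z-x\|_N^2\ge2\langle z-x,y\rangle_N-\|y\|_N^2\ge2\langle z,y\rangle_N-\|y\|_N^2 .$$
Lemma 1(c) now gives $\Psi_N(t)\ge\Psi(t)-o_P(1)$. Convergence in $L^1$ follows from $\Psi_N(t)\le\|z\|_N^2$. ∎

## Appendix D. Proof of Lemma 7

Since $\kappa<h$ and $\pm S\notin\mathcal K$, for $\sigma\ge0$ we have
$$\operatorname{dist}(tS+\sigma Z,\mathcal K)\le\sigma\sqrt\kappa\quad\Longrightarrow\quad t=\sigma=0.\tag{9}$$
Replace $\ell(u)$ in (3) by the smaller function $u_-$. This gives a continuous, positively homogeneous lower bound on $V$, in which the minimum over $y$ is still attained. By (9), it vanishes only at the origin. So $V$ is coercive and has a minimizer.

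Let $(t,\sigma,y)$ and $(t',\sigma',y')$ be optimal, with $\sigma\ge\sigma'$. Put $x=tS+\sigma Z+y$, and define $x'$ likewise. The midpoint of the two triples is feasible. Strict convexity of $\ell$ therefore forces $x-x'$ to take equal values at the ends of every arc. Hence $x-x'\in\mathcal K$, and by (4) the gradients at $x$ and $x'$ are the same rule $\zeta$.

This rule is nonzero whenever the root has degree one. Optimality in $y$ and $y'$ gives $y=-\sigma\sqrt\kappa\,\zeta/\|\zeta\|$ and $y'=-\sigma'\sqrt\kappa\,\zeta/\|\zeta\|$. Thus $\|y-y'\|=(\sigma-\sigma')\sqrt\kappa$. Applying (9) to $(t-t',\sigma-\sigma')$ proves uniqueness.

Finally, for any $t$, the rule $\zeta=\nabla\mathcal L(tS)$ is nonzero and independent of $Z$. The derivative of $\mathcal L$ at $tS$ in the feasible direction $Z-\sqrt\kappa\,\zeta/\|\zeta\|$ is therefore $-\sqrt\kappa\|\zeta\|<0$. So $\sigma_*>0$. ∎

## Appendix E. Proof of Lemma 8

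Fix $(t,\sigma,r)$. Let $y$ attain $F(t,\sigma,r)$, and let $\zeta=\nabla\mathcal L(tS+\sigma Z+y)$. First-order optimality gives $\langle\zeta,y\rangle+r\|\zeta\|=0$.

Take a simple rule $\tilde y$ close to $y$ with $\|\tilde y\|<r$, or $\tilde y=0$ if $r=0$. Evaluated on $G_N$, it is feasible w.h.p. Put $\tilde x=tS+\sigma Z+\tilde y$ and $\tilde\zeta=\nabla\mathcal L_N(\tilde x)$. Feasibility and convexity give
$$\mathcal L_N(\tilde x)-\langle\tilde\zeta,\tilde y\rangle_N-r\|\tilde\zeta\|_N\ \le\ F_N(t,\sigma,r)\ \le\ \mathcal L_N(\tilde x).$$
By Lemma 1(c), both bounds converge to their counterparts on $T$. As $\tilde y\to y$, both counterparts tend to $F(t,\sigma,r)$. This proves pointwise convergence. It is locally uniform because $F$ is Lipschitz and $F_N$ is $O_P(1)$-Lipschitz. ∎

## Appendix F. Proof of Lemma 10

The size of the tree has the Borel law $\Pr(1/a=n)=e^{-cn}(cn)^{n-1}/n!$. Let
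$$B_k(c)=\sum_{n\ge1}\frac{n^{n-1-k}}{n!}(ce^{-c})^n,$$
so that $B_k(c)=c\,\mathbb Ea^k$ for $k\ge1$. On $(0,1)$ we have $B_0(c)=c$ and $B_k'=\frac{1-c}cB_{k-1}$. Integrating from zero gives, for $c\le1$,
$$\mathbb Ea=1-\frac c2,\qquad\mathbb Ea^2=1-\frac{3c}4+\frac{c^2}6,\qquad\operatorname{Var}a=\frac{c(3-c)}{12}.$$
For $c>1$ we have $cq<1$ and $ce^{-c}=cqe^{-cq}$. So $c\,\mathbb Ea=B_1(cq)=cq-c^2q^2/2$.

Now let $c<1$ and $\psi(u)=\mathbb E\sqrt{u+a'}$. For $0<u\le1$, Jensen's inequality gives
$$\psi'(u)\ge\frac1{2\sqrt{1+\mathbb Ea'}}=\frac1{\sqrt{8-2c}} .$$
The centered variables $\psi(a)-\chi$ and $\psi(a')-\chi$ are projections of $\sqrt{a+a'}-\chi$ onto orthogonal subspaces. Therefore
$$\operatorname{Var}\sqrt{a+a'}\ge2\operatorname{Var}\psi(a)\ge\frac{\operatorname{Var}a}{4-c}=\frac{c(3-c)}{12(4-c)}\ge\frac c{18}.\qquad∎$$

## Appendix G. Proof of Lemma 11

Put $t=\tau\gamma$ and $z=tS+Z$, and assume $|t|\le1$. Let
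$$b_m=e_{I_m}-e_{J_m},\qquad g_m=2f(\gamma b_m^\top S)-1,\qquad\Delta=\min_{x\in K_N}\|z-x\|_2^2 .$$
Since $f$ is bounded and differentiable at zero, there is an $L$ such that, uniformly in $u$,
$$|2f(u)-1|\le L|u|,\qquad|2f(\gamma u)-1-\alpha\gamma u|\le o(\gamma)(1+u^2).\tag{10}$$
All error terms in $\gamma$ below are uniform in $N$.

**Interpolation.** For $\theta\in[0,1]$, let $\varphi(\theta)$ be the value of $\mathbb E\Delta/N$ when the labels have conditional means $\theta g_m$. Then $\varphi(1)\to\Psi(t)$ by Lemma 6, and $\varphi(0)\to(1+t^2)c/2$ by (7). The labels have likelihood $\prod_m(1+\theta g_mY_m)/2$. Differentiating $j$ times gives
$$\varphi^{(j)}(\theta)=\frac{M(M-1)\cdots(M-j+1)}N\ \mathbb E\Big[\Delta\prod_{m\le j}g_mY_m\Big],\tag{11}$$
where now $Y_1,\dots,Y_j$ are fair and the other labels have means $\theta g_m$.

For $m>j$, generate $Y_m$ as $\operatorname{sign}g_m$ with probability $\theta|g_m|$, and as a fair coin otherwise. By Lemma 9, we may replace each of these fair constraints by an equality or by nothing, with equal probabilities, without changing (11). Let $H$ be the graph of the comparisons $m>j$ that still impose a constraint. Let $H(i)$ be the cluster of $i$ in $H$.

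The quantity $\Delta$ is a sum over the components of the graph formed by $H$ and the first $j$ comparisons. A component that misses one of these $j$ comparisons contributes zero to (11), because that label averages out. So in (11) we may replace $\Delta$ by $\mathbf 1_{\mathcal E}\Delta_C$. Here $\mathcal E$ is the event that all $j$ lie in one component $C$, and $\Delta_C$ is the contribution of $C$.

**Cluster bound.** Let $\Lambda(C)=\sum_{i\in C}(1+S_i^2+Z_i^2)$. We claim that there is a $\gamma_0>0$ such that, for every $k$ and $j\le3$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\Lambda(C)^k\big]=O(N^{1-j})\quad\text{uniformly in }\gamma\le\gamma_0\text{ and }\theta\in[0,1].\tag{12}$$

Put $\omega_i=1+\min(1,L\gamma_0|S_i|)$. Since $c<1$, we can choose $\gamma_0$ and $\eta$ with $c\,\mathbb E\omega_1^2<\eta<1$. By Hoeffding's inequality, $MN^{-2}\sum_i\omega_i^2\le\eta$ outside an event of exponentially small probability.

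A comparison is kept in $H$ with probability $(1+\theta|g_m|)/2$. Given the marks, it therefore joins two specified vertices $i\ne i'$ and is kept with probability at most $\omega_i\omega_{i'}/N^2$. So $H$ contains a specified tree with probability at most the product of $M\omega_i\omega_{i'}/N^2$ over its edges.

If $k$ vertices lie in $H(1)$, then $H$ contains a tree built from vertex 1 by successively attaching $k$ paths, possibly of length zero, that end at these vertices. With $r$ edges in total, there are at most $(r+1)^{2k}$ choices of lengths and attachment points. In such a tree, $\prod_i\omega_i^{\deg i}\le2^k\prod_{i\ne1}\omega_i^2$. Summing over vertex labels gives, outside the exceptional event,
$$\mathbb E\big[|H(1)|^k\mid S,Z\big]\le2^k\sum_{r\ge0}(r+1)^{2k}\eta^r .$$
As $|H(1)|\le N$ always, all moments of $|H(1)|$ are bounded. The same holds for $\Lambda(H(1))$: Jensen's inequality and exchangeability give $\mathbb E\Lambda(H(1))^k\le\mathbb E[|H(1)|^k\Lambda(\{1\})^k]$, and Cauchy–Schwarz bounds the right side.

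On $\mathcal E$, the $j$ comparisons can be ordered so that each after the first has an endpoint in a cluster met by an earlier one. Fix the order and these $j-1$ endpoints, for which there are boundedly many choices. Then $C$ is the union $C^*$ of the clusters of the other $j+1$ endpoints. Given $H$, the marks and those $j+1$ endpoints, the $j-1$ chosen endpoints all fall in $C^*$ with probability $(|C^*|/N)^{j-1}$. The left side of (12) is thus $O(N^{1-j})\,\mathbb E\Lambda(C^*)^{k+j-1}$, which proves the claim.

On $\mathcal E$ we have $|g_m|\le L\gamma\Lambda(C)$ for $m\le j$, and $\Delta_C\le2\Lambda(C)$. So (11) and (12) give $\varphi'''=O(\gamma^3)$ on $[0,1]$, and
$$\varphi(1)=\varphi(0)+\varphi'(0)+\tfrac12\varphi''(0)+O(\gamma^3).\tag{13}$$

**Geometry at $\theta=0$.** Here $H$ consists of equalities and is independent of the marks. Split $\Delta$ into the squared distance from $z$ to the subspace of vectors that are constant on clusters, and a squared distance within that subspace. The first part does not depend on $Y_1,\dots,Y_j$, so it drops out of (11).

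Within the subspace, constraint $m\le j$ is void if its endpoints share a cluster, and we then set $n_m=0$. Otherwise it has unit normal $Y_mn_m$, where
$$n_m=\frac{a_{I_m}\mathbf 1_{H(I_m)}-a_{J_m}\mathbf 1_{H(J_m)}}{\sqrt{a_{I_m}+a_{J_m}}},\qquad a_i=\frac1{|H(i)|}.$$
As $N\to\infty$, any three distinct vertices lie in distinct clusters w.h.p., and their values $a_i$ converge in law to independent copies of $a$.

**First derivative.** Let $u=n_1^\top z$. Averaging $Y_1(Y_1u)_-^2$ over $Y_1$ gives $-u|u|/2$. Its average over $Z$ is
$$-\sqrt{2/\pi}\;t\,n_1^\top S+O\big(t^2(n_1^\top S)^2\big).$$
If the clusters are distinct, then $\mathbb E_S[(b_1^\top S)(n_1^\top S)]=b_1^\top n_1=\sqrt{a_{I_1}+a_{J_1}}$. By (10) and (11), up to a term that vanishes as $N\to\infty$,
$$\varphi'(0)=-c\sqrt{2/\pi}\;\alpha\chi\tau\gamma^2+o(\gamma^2).\tag{14}$$

**Second derivative.** Replacing $z$ by $Z$ changes $\Delta_C$ by $O(\gamma)\Lambda(C)$. By (10) and (12), we may make this replacement, and replace $g_m$ by $\alpha\gamma b_m^\top S$, at a total cost of $o(\gamma^2)$. Averaging over $S$ then gives
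$$\tfrac12\varphi''(0)=\frac{M(M-1)}{2N}\,\alpha^2\gamma^2\,\mathbb E\big[b_1^\top b_2\,Y_1Y_2\,\Delta'\big]+o(\gamma^2).$$
Here $\Delta'$ is the squared distance from $Z$ to $\{x:Y_1n_1^\top x\ge0,\ Y_2n_2^\top x\ge0\}$, so $\mathbb E_Z\Delta'\le2$.

The two comparisons form a path on three distinct vertices with probability $(4+o(1))/N$. The other configurations with $b_1^\top b_2\ne0$ have probability $O(N^{-2})$ and are negligible. For a path, changing the signs of $b_m$ and $Y_m$ together lets us assume that $I_1=I_2=i$, so that $b_1^\top b_2=1$. When the three clusters are distinct, the angle $\vartheta$ between $n_1$ and $n_2$ satisfies
$$\cos\vartheta=\frac{a_i}{\sqrt{(a_i+a_{J_1})(a_i+a_{J_2})}} .$$
This is the angle at the first vertex of the triangle in $\mathbb R^3$ with vertices $\sqrt{a_i}\,e_1$, $\sqrt{a_{J_1}}\,e_2$ and $\sqrt{a_{J_2}}\,e_3$. The three angles are exchangeable and sum to $\pi$, so $\vartheta$ has mean $\pi/3$.

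Now $\Delta'$ is the squared norm of the projection of $Z$ onto the polar cone. This is a planar cone of angle $\vartheta$ if $Y_1=Y_2$, and of angle $\pi-\vartheta$ otherwise. By integration in polar coordinates, the mean squared norm of the projection onto a planar cone of angle $\vartheta$ is $\frac12+\frac\vartheta\pi$. So $Y_1Y_2\Delta'$ has conditional mean $\frac\vartheta\pi-\frac12$, which averages to $-\frac16$. Up to a term that vanishes as $N\to\infty$,
$$\tfrac12\varphi''(0)=-\frac{c^2\alpha^2\gamma^2}3+o(\gamma^2).\tag{15}$$
Substituting (14) and (15) into (13) and letting $N\to\infty$ proves the first expansion.

**Independent pairs.** With $u=t\xi+Z$, symmetry of $Z$ gives
$$\mathbb E(tY\xi+Z)_-^2=\mathbb E(Yu)_-^2=\frac{1+t^2}2-\frac12\,\mathbb E\big[(2f(\sqrt2\gamma\xi)-1)\,u|u|\big].$$
The computation leading to (14) shows that the subtracted term is $2\alpha\tau\gamma^2/\sqrt\pi+o(\gamma^2)$. This proves the second expansion. ∎
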